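# Information Dimension and the Limits of Consistent Covariance Estimation with Independent Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinkage reduces the error of the sample covariance matrix when the dimension $p$ is comparable to the sample size $n$, but does not remove it. Ledoit and Wolf conjectured that no estimator can. We study this question for observations $Az$, where $A$ is an unknown matrix with singular values bounded above and below, and $z$ has iid entries with a known standardized law $\nu$ of finite eighth moment. Suppose that $\nu$ has a local dimension almost everywhere, with mean $d$, and that $p/n\to c>0$. Then the minimax risk under normalized Frobenius loss tends to zero if $c<1-d$, and stays bounded away from zero if $c>1-d$. This covers singular continuous laws such as the Cantor distribution, for which the lower bound rests on a new moment inequality derived from sum-product theory. For arbitrary $\nu$, we bracket the threshold using two notions of dimension. The regularity condition cannot be dropped: there is a law of information dimension one for which $p+1$ observations determine the covariance matrix exactly.

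**Keywords:** Covariance matrix estimation; General asymptotics; Information dimension; Minimax lower bound; Sum-product estimates.

## 1 Introduction

Portfolio selection, regression and classification often call for a covariance matrix whose dimension $p$ is a sizeable fraction of the sample size $n$. Ledoit and Wolf (2000) showed that the sample covariance matrix is then inconsistent, and found its asymptotically best linear combination with the identity. Nonlinear shrinkage lowers the error further (Ledoit and Péché, 2011; Ledoit and Wolf, 2012), but also leaves a positive limit in general.

How much of the remaining error is unavoidable? In their Section 3.2, Ledoit and Wolf (2000) observe that the data contain only a bounded number of entries per unknown parameter, and conjecture that no estimator is consistent. For normal data this is true (see Ma and Wu, 2015). That settles the worst case over distributions, but does not tell us for which distributions the obstacle is real.

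We answer this question in the independent components model. If the components have a sufficiently regular law of dimension $d$, consistent estimation is possible when the limit of $p/n$ is below $1-d$, and impossible when it is above. No sparsity or factor structure is imposed on the covariance matrix. For the Cantor distribution, which has neither atoms nor a density, the critical ratio is $1-\log2/\log3\approx0.369$.

The closest earlier results come from neighboring problems. Auddy and Yuan (2023) obtain the minimax rate $\sqrt{p/n}$ for independent component analysis, in the worst case over a class of laws. Spielman, Wang and Wright (2012) identify a mixing matrix from order $p\log p$ observations of sparse components, and Behr and Munk (2017) study identifiability for finite alphabets. Krzakala, Mézard and Zdeborová (2013) predict a parameter-counting threshold for sparse components by the replica method. Wu and Verdú (2010) show the role of information dimension in analog compression, where the matrix is known. We know of no earlier sharp threshold for an unknown matrix and singular continuous components.

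The lower bound is the main contribution. It requires us to show that some components can hide others, although all of them may be singular. For this we build on a Fourier decay theorem of Orponen, de Saxcé and Shmerkin (2023).

Section 2 gives a finite sample recovery result and some intuition. Section 3 establishes the threshold, Section 4 evaluates it in examples, and Section 5 concludes.

## 2 Analysis in Finite Sample

We observe the $p\times n$ matrix
$$X=AZ,\tag{1}$$
where $A$ is an unknown invertible $p\times p$ matrix, not necessarily symmetric. The entries of $Z$ are iid with a known law $\nu$ of mean zero and variance one. The target is $\Sigma=AA^t$. As in Ledoit and Wolf (2000), the loss is measured by $\|M\|^2=\operatorname{tr}(MM^t)/p$. We write $\|M\|_{\rm op}$ for the operator norm, $|v|$ for the Euclidean norm of a vector, and $|I|$ for the Lebesgue measure of a set.

### 2.1 Exact Recovery

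A shortage of data per parameter does not by itself prevent estimation.

**Theorem 2.1** *Suppose that $\nu$ has no atoms and is concentrated on a Borel set $E$ that is algebraically independent over $\mathbb Q$. If $n>p$, there is an estimator that equals $\Sigma$ almost surely, for every invertible $A$.*

**Proof of Theorem 2.1** Almost surely, the entries of $Z$ are distinct elements of $E$. Let $X=A'Z'$ be another factorization with this property. For any two different sets $J,J'$ of $p$ columns,
$$\det Z_J\,\det Z'_{J'}=\det Z_{J'}\,\det Z'_J.$$
By algebraic independence, this is an identity of polynomials in the entries. All four determinants are irreducible, and $\det Z_J$ does not divide $\det Z_{J'}$. Hence $\det Z_J$ and $\det Z'_J$ are proportional polynomials, and involve the same entries.

Intersecting over all $J$ that contain a given column shows that this column has the same entries in $Z$ and in $Z'$. For $p\ge2$, two entries from different columns of $Z_J$ share a row exactly when no monomial of $\det Z_J$ contains both. So $Z'$ is a row permutation of $Z$, and $A'A'^t=AA^t$. Thus $\Sigma$ is a function of $X$. This function has an analytic graph and is therefore measurable. □

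### 2.2 Interpretations

Two heuristics suggest what to expect for more ordinary laws.

The first is a count. Suppose that specifying a draw from $\nu$ to $\ell$ binary digits takes about $d\ell$ bits. Then $Z$ holds the equivalent of $dnp$ real numbers, and $A$ holds $p^2$. The $np$ entries of $X$ can be expected to determine both when $p^2+dnp<np$, that is, when $p/n<1-d$.

The second is geometric. The data reveal the row space of $Z$, which has dimension $p$. The rows themselves lie in a subset of $\mathbb R^n$ of dimension $dn$. If $p+dn<n$, the two sets should meet only at the true rows. If $p+dn>n$, there should be many false candidates. However, the subspace is spanned by points of the very set that it is supposed to cut, so general position cannot be assumed. The false candidates must also remain a fixed distance from the truth as $n$ grows.

## 3 Analysis under General Asymptotics

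### 3.1 Assumptions and Dimensions

The following assumptions hold throughout.

**Assumption 1** *As $n\to\infty$, $p/n\to c\in(0,\infty)$.*

**Assumption 2** *The law $\nu$ does not depend on $n$ and has a finite eighth moment.*

**Assumption 3** *For a fixed $\kappa>1$, $A$ belongs to the set $\mathcal A_\kappa$ of matrices for which all eigenvalues of $AA^t$ lie in $[1/\kappa,\kappa]$.*

The minimax risk is
$$\mathcal R_n=\inf_{\widehat\Sigma}\ \sup_{A\in\mathcal A_\kappa}\mathrm E\big[\|\widehat\Sigma-AA^t\|^2\big],$$
where the estimator may depend on $\nu$ and $\kappa$. An estimator that is consistent in quadratic mean along every sequence in $\mathcal A_\kappa$ exists exactly when $\mathcal R_n\to0$.

A *cell of level $\ell$* is an interval $[j2^{-\ell},(j+1)2^{-\ell})$. Let $D_\ell(x)$ be the one that contains $x$.

**Definition 1** *Let $z\sim\nu$ and $\phi_\ell(x)=-\ell^{-1}\log_2\nu(D_\ell(x))$. Set*
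$$d_H=\mathrm E\big[\liminf_{\ell}\phi_\ell(z)\big],\qquad d_I=\liminf_{\ell}\mathrm E[\phi_\ell(z)].$$
*The law $\nu$ is* regular, *with dimension $d$, if $d_H=d_I=d$.*

Here $d_H$ is the mean lower local dimension, and $d_I$ is the lower information dimension of Rényi (1959). The next lemma is standard. Proofs for this section are collected in Appendix A.

**Lemma 3.1** *We have $0\le d_H\le d_I\le1$, and $\limsup_\ell\phi_\ell(z)\le1$ almost surely. If the local dimension $\lim_\ell\phi_\ell(z)$ exists almost surely, then $\nu$ is regular.*

### 3.2 The Behavior of Linear Shrinkage

Our model satisfies the assumptions of Ledoit and Wolf (2000), because the principal components have bounded eighth moments and their squared fourth cumulants sum to $O(p)$. Moreover, $|x|^2/p$ has variance $O(1/p)$ for each column $x$ of $X$. Put $\mu_n=\operatorname{tr}(\Sigma)/p$ and $\alpha_n^2=\|\Sigma-\mu_nI\|^2$. By their Theorems 2.1, 3.1 and 3.2, their estimator $S_n^*$ has risk
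$$\mathrm E\big[\|S_n^*-\Sigma\|^2\big]=\frac{c\mu_n^2\alpha_n^2}{c\mu_n^2+\alpha_n^2}+o(1).\tag{2}$$
The leading term is the same for every $\nu$.

### 3.3 A Consistent Estimator below the Threshold

For $y\in\mathbb R^n$, let $W(y)$ be the quadratic Wasserstein distance between $\nu$ and the empirical distribution of the entries of $y$. Define
$$\widehat A\in\arg\min_{B\in\mathcal A_\kappa}\ \frac1p\sum_{i=1}^pW\big(\text{row }i\text{ of }B^{-1}X\big)^2,\qquad\widehat\Sigma=\widehat A\widehat A^t.\tag{3}$$
The criterion is continuous on a compact set, so a measurable minimizer exists. We do not claim that it can be computed efficiently.

Below the threshold, only the true rows of $Z$ and their near copies can resemble a sample from $\nu$.

**Lemma 3.2** *Let $c<1-d_I$. For every $\delta>0$ there is $\varepsilon>0$ such that, with probability tending to one, every $v\in\mathbb R^p$ with $|v|\le\kappa$ and $W(Z^tv)\le\varepsilon$ is within $\delta$ of a signed coordinate vector.*

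**Theorem 3.1** *If $c<1-d_I$, the risk of the estimator (3) tends to zero uniformly over $\mathcal A_\kappa$.*

### 3.4 Smoothing by Random Linear Forms

For the converse we need to know that a random combination of singular variables is smooth, with a very small probability of failure. Write $\widehat\lambda(t)=\int e^{-2\pi itx}d\lambda(x)$. Let $Q_\lambda(r)$ be the largest mass that $\lambda$ gives to an interval of length $r$. Call $\lambda$ *$s$-Frostman* if $Q_\lambda(r)\le Kr^s$ for some $K$ and all $r>0$.

We use the main theorem of Orponen, de Saxcé and Shmerkin (2023), which sharpens a result of Bourgain (2010). They state it with energies truncated at scale $1/\xi$. The hypothesis below implies theirs after a slight decrease of the exponents.

**Fourier Decay Theorem** *Let $k\ge2$ and $s_1,\dots,s_k\in(0,1]$ with $s_1+\dots+s_k>1$. There are $\epsilon,\xi_0>0$ with the following property. If $\xi\ge\xi_0$, and $\lambda_1,\dots,\lambda_k$ are probability measures on $[-1,1]$ with $Q_{\lambda_i}(r)\le\xi^\epsilon r^{s_i}$ for all $r\ge1/\xi$, then*
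$$\Big|\int e^{-2\pi i\xi x_1\cdots x_k}\,d\lambda_1(x_1)\cdots d\lambda_k(x_k)\Big|\le\xi^{-\epsilon}.$$

In our application, two of the three measures are controlled at the finest scale only. The next lemma removes the hypothesis at all other scales, at a price that turns out to be exactly affordable.

**Lemma 3.3** *Let $\lambda$ be a compactly supported $s$-Frostman probability measure, $0<s<1$. For every $\gamma>0$ there are $\epsilon,R_0>0$ such that, for $R\ge R_0$ and all probability measures $\lambda_1,\lambda_2$ on $[1,2]$,*
$$\iint|\widehat\lambda(Rxy)|\,d\lambda_1(x)d\lambda_2(y)\ge R^{-\epsilon}\quad\Longrightarrow\quad Q_{\lambda_1}(1/R)\,\big(R\,Q_{\lambda_2}(1/R)\big)^{1-s}\ge R^{-\gamma}.$$

The proof encodes measures by Lipschitz functions of the scale, as in Keleti and Shmerkin (2019). It then adapts the gap-filling argument of Schnirelmann (1933). The same relation between exponents appears, under different non-concentration hypotheses, in the sum-product theorem of Orponen (2024).

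Applying Lemma 3.3 one coordinate at a time gives our main technical result.

**Theorem 3.2** *Let $\lambda$ be as in Lemma 3.3, let $1-s\le\theta\le1$, and let $0<\beta<1/\theta$. Let $u_1,\dots,u_m$ be iid uniform on $[0,1]$. There are $C$ and $m_0$ such that, for all $m\ge m_0$ and every Borel measure $\omega$ with $\omega(I)\le|I|^\theta$ for all intervals $I$,*
$$\mathrm E\left[\left(\int\prod_{k=1}^m\Big|\widehat\lambda\Big(\frac{tu_k}{\sqrt m}\Big)\Big|\,d\omega(t)\right)^{\beta m}\right]\le C^m.\tag{4}$$

The range of $\beta$ is optimal. If $\omega$ has density proportional to $|t|^{\theta-1}$, the integral is at least a constant times $(\max_ku_k)^{-\theta}$, so the expectation is infinite for $\beta\ge1/\theta$.

### 3.5 The Lower Bound

Theorem 3.2 yields a lower bound for a regression in which both the design and the errors have law $\nu$.

**Lemma 3.4** *Let $m/n\to c'$ with $1-d_H<c'<1$, and let $b>0$. Let the $m\times n$ matrix $G$ and the vector $w\in\mathbb R^n$ have iid entries of law $\nu$. Let $a$ be uniform on $[-b,b]^m$, with $a,G,w$ independent, and put*
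$$y=G^ta/\sqrt m+w.$$
*Then $\liminf_n\inf_{\widehat a}m^{-1}\mathrm E[|\widehat a(y,G)-a|^2]>0$.*

A positive fraction of $p$ such regressions can be embedded in model (1).

**Theorem 3.3** *If $c>1-d_H$, then $\liminf_n\mathcal R_n>0$, however close $\kappa$ is to one.*

Theorems 3.1 and 3.3 together give the main result.

**Theorem 3.4** *If $\nu$ is regular with dimension $d$, then*
$$\boxed{\ \mathcal R_n\to0\ \text{ if }c<1-d,\qquad\liminf_n\mathcal R_n>0\ \text{ if }c>1-d.\ }$$
*In particular, for a regular law, consistent estimation in model (1) is impossible at every ratio $c>0$ if and only if $d=1$.*

One might hope to replace $d_H$ by $d_I$ in Theorem 3.3, and so dispense with regularity. This fails by the widest possible margin.

**Theorem 3.5** *There is a compactly supported standardized law with $d_I=1$ that satisfies the hypothesis of Theorem 2.1. For this law, $\mathcal R_n=0$ whenever $n>p$.*

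## 4 Examples

It is standard that local dimensions computed from cells and from centered intervals agree almost everywhere, so standardizing a law does not change them. They exist for atomic laws, for laws with a density, and for self-similar laws (Feng and Hu, 2009). They also exist for finite mixtures of these, and the dimension of a mixture is the weighted average of the dimensions. Table 1 lists some consequences of Theorem 3.4.

| Law before standardization | $d$ | Critical ratio |
|---|---|---|
| Any law with a density | $1$ | $0$ |
| Binary digits iid, equal to one with probability $1/4$ | $0.811$ | $0.189$ |
| Cantor distribution | $0.631$ | $0.369$ |
| Octal digits iid uniform on $\{0,7\}$ | $1/3$ | $2/3$ |
| Atoms with weight $q$, Cantor with weight $r$, the rest with a density | $1-q-0.369r$ | $q+0.369r$ |

Table 1: Critical Values of $p/n$. Decimals are rounded.

For instance, take Cantor components with $\alpha_n^2/\mu_n^2=1/2$ and $c=1/3$. By (2), linear shrinkage asymptotically removes 40% of the risk of the sample covariance matrix. The estimator (3) removes all of it. At $c=0.4$, no estimator is consistent over $\mathcal A_\kappa$.

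## 5 Conclusions

For independent components with a known regular law, the error left by shrinkage can be eliminated when $p/n$ tends to a limit below one minus the dimension of that law. Above this ratio, a positive part of it is unavoidable in the minimax sense.

We have not treated the boundary $c=1-d$. For irregular laws, we leave open the range $1-d_I\le c\le1-d_H$, apart from the example in Theorem 3.5. If $A$ is required to be symmetric or to have orthogonal columns, Theorem 3.1 still applies, but our lower bound does not. Efficient computation is another open question.

## Appendix

## A Proofs of the Results in Section 3

The letter $C$ denotes constants that may change from line to line and never depend on $n$ or $m$. We use the theorem of Yin, Bai and Krishnaiah (1988): a $p\times n$ matrix of iid standardized entries with finite fourth moment has operator norm $(1+\sqrt c+o(1))\sqrt n$ in probability.

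### A.1 Proof of Lemma 3.1

Let $g_\ell=-\log_2\nu(D_\ell(z))$. Since $z$ has finite variance, $\mathrm E[g_0]<\infty$. A cell of level zero contains $2^\ell$ cells of level $\ell$, so
$$\Pr(g_\ell-g_0>\ell+t)\le2^{-t}.$$
Therefore the $\phi_\ell(z)$ are uniformly integrable and $\limsup\mathrm E[\phi_\ell(z)]\le1$. By the Borel–Cantelli lemma, $\limsup\phi_\ell(z)\le1$ almost surely. Fatou's lemma gives $d_H\le d_I$. Uniform integrability gives equality when $\phi_\ell(z)$ converges. □

### A.2 Proof of Lemma 3.2

We split vectors into large and small coordinates, in the manner of Rudelson and Vershynin (2008). Throughout, we intersect with the event $\|Z\|_{\rm op}\le3\sqrt n$, whose probability tends to one. On this event, $v\mapsto W(Z^tv)$ is 3-Lipschitz.

Let $\nu_v$ be the law of one entry of $Z^tv$. For laws with characteristic functions $\varphi_1,\varphi_2$, define the distance
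$$\Delta=\tfrac12\int|\varphi_1(t)-\varphi_2(t)|e^{-|t|}dt.$$
It is at most their Wasserstein distance.

*Step 1: stability.* We claim that there is $\sigma\in(0,\delta/4)$, independent of $p$, such that $|v|\le\kappa$ and $\Delta(\nu_v,\nu)\le8\sigma$ force $v$ to lie within $\delta/2$ of a signed coordinate vector. This is a form of Pólya's (1923) characterization of the normal law.

Let $\varphi$ be the characteristic function of $\nu$, and put
$$L=\sup_{t\ne0}|\varphi(t)-e^{-t^2/2}|/|t|^3.$$
This is finite, and it is positive because $d_I<1$ excludes the normal law. Telescoping gives
$$\Big|\prod_k\varphi(v_kt)-e^{-|v|^2t^2/2}\Big|\le L|t|^3|v|^2\max_k|v_k|.$$
Take any sequence with $|v|\le\kappa$ and $\Delta(\nu_v,\nu)\to0$. The characteristic functions are uniformly Lipschitz, so they converge pointwise. Fourth moments are bounded, so $|v|\to1$. The last display then gives $L\le L\liminf\max_k|v_k|$. Hence $\max_k|v_k|\to1$, which proves the claim.

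*Step 2: the small coordinates are negligible.* Fix $d'\in(d_I,1-c)$. There are arbitrarily small $\varepsilon=2^{-\ell}\le\sigma$ for which $\varepsilon\lfloor z/\varepsilon\rfloor$ has entropy at most $d'\log(1/\varepsilon)$. Sample this variable $n$ times. By the law of large numbers, for large $n$ some realization $y^0$ has $W(y^0)\le2\varepsilon$ and empirical entropy at most $d'\log(1/\varepsilon)+1$. It therefore has at most $e^n\varepsilon^{-d'n}$ distinct rearrangements. Every $y$ with $W(y)\le4\varepsilon$ is within $6\varepsilon\sqrt n$ of one of them.

Take an $\varepsilon$-net of the ball $|v|\le\kappa$ with at most $(3\kappa/\varepsilon)^p$ points. Write a net point as $\bar v=v'+v''$, where $v''$ keeps the coordinates of modulus at most $\varepsilon$.

If $|v''|\ge\sigma$, the Berry–Esseen theorem gives $Q_{\nu_{\bar v}}(\varepsilon)\le Q_{\nu_{v''}}(\varepsilon)\le C\varepsilon/\sigma$. For every fixed $y$, it follows that
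$$\Pr\big(|Z^t\bar v-y|\le6\varepsilon\sqrt n\big)\le e^{36n}\,\mathrm E\big[e^{-|Z^t\bar v-y|^2/\varepsilon^2}\big]\le(C\varepsilon/\sigma)^n.$$
So the probability that some such net point has $W(Z^t\bar v)\le4\varepsilon$ is at most
$$(3\kappa/\varepsilon)^p\,(C\varepsilon^{1-d'}/\sigma)^n.$$
Since $1-d'>c$, we can fix $\varepsilon$ so that this tends to zero.

*Step 3: the large coordinates.* For fixed $v$, the distance $\Delta$ between $\nu_v$ and the empirical law of $Z^tv$ has mean at most $n^{-1/2}$. It changes by at most $2/n$ when one column of $Z$ changes. The vectors in the ball with at most $\kappa^2/\varepsilon^2$ nonzero entries have a $1/n$-net of polynomial size. By the bounded differences inequality and Lipschitz continuity in $v$, the distance is at most $\sigma$ for all these vectors, with probability tending to one.

Now let $W(Z^tv)\le\varepsilon$, and let $\bar v$ be a net point within $\varepsilon$ of $v$. Step 2 gives $|v''|<\sigma$. Hence $W(Z^tv')\le7\sigma$, and so $\Delta(\nu_{v'},\nu)\le8\sigma$. Step 1 applies to $v'$, and $|v-v'|\le2\sigma<\delta/2$. □

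### A.3 Proof of Theorem 3.1

Fix $\delta<1/(2\kappa)$ and take $\varepsilon$ from Lemma 3.2. The matrix $V=\widehat A^{-1}A$ has singular values in $[1/\kappa,\kappa]$, and $\widehat A^{-1}X=VZ$.

At $B=A$, the criterion in (3) depends only on $Z$. Its mean tends to zero, by Wasserstein convergence of empirical measures. The criterion at $\widehat A$ is no larger. Hence, with probability tending to one uniformly in $A$, all but $\delta^2p$ rows $v_i$ of $V$ satisfy $W(Z^tv_i)\le\varepsilon$ and lie within $\delta$ of signed coordinate vectors.

These coordinates are distinct, since $|v_i\pm v_j|\ge\sqrt2/\kappa>2\delta$ for $i\ne j$. So $\|V-P\|\le C\delta$ for a signed permutation matrix $P$. Consequently
$$\|\Sigma-\widehat\Sigma\|=\|\widehat A(VV^t-I)\widehat A^t\|\le\kappa(\kappa+1)\|V-P\|\le C\delta.$$
The loss is bounded and $\delta$ is arbitrary. □

### A.4 Proof of Lemma 3.3

Suppose that the lemma fails for some $\gamma$. Then there is a sequence $R\to\infty$, with measures $\lambda_1,\lambda_2$ depending on $R$, along which the integral is at least $R^{-o(1)}$ and the conclusion is false. Put $\lambda_3=\lambda$.

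*Step 1: limiting profiles.* For $a\in[0,1]$, an *$a$-cell* is a cell of level $\lfloor a\log_2R\rfloor$. The *profile* of a point $x$ under $\lambda_i$ is the nondecreasing function
$$a\mapsto-\log_R\lambda_i(\text{the $a$-cell containing }x).$$
Points whose profile exceeds 2 at $a=1$ have total mass $O(1/R)$, and we discard them.

Let $N\to\infty$ so slowly that $(2N+1)^{N+1}=R^{o(1)}$. Classify the remaining points by their profile at $0,1/N,\dots,1$, rounded down to multiples of $1/N$. By the triangle inequality, there are classes $E_1,E_2,E_3$ such that the integral is still at least $R^{-o(1)}$ when each $\lambda_i$ is restricted to $E_i$. In particular, $\lambda_i(E_i)\ge R^{-o(1)}$.

Let $\psi$ be the rounded profile of $E_i$, and let $a<a'$ be grid points. At most $R^{\psi(a)+1/N}$ of the $a$-cells meet $E_i$. Each contains at most $2R^{a'-a}$ of the $a'$-cells, and an $a'$-cell that meets $E_i$ has mass at most $R^{-\psi(a')}$. Therefore
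$$\psi(a')-\psi(a)\le a'-a+o(1),$$
uniformly in $a,a'$. Also $\psi(0)=o(1)$, because only boundedly many $0$-cells have mass.

Along a subsequence, the profiles of all points of $E_i$ thus converge uniformly to a nondecreasing 1-Lipschitz function $f_i$ with $f_i(0)=0$. The Frostman condition and the failure of the conclusion give
$$f_3(a)\ge sa,\qquad f_1(1)\ge(1-s)(1-f_2(1))+\gamma.\tag{5}$$

*Step 2: a constraint on slopes.* Write $D_+$ for the lower right derivative. Suppose that $f_1$ is differentiable at $a\in(0,1)$, and that $a+b+e=1$ with $b,e\ge0$. We claim that
$$f_1'(a)+D_+f_2(b)+D_+f_3(e)\le1\quad\text{if all three terms are positive},\tag{6}$$
$$f_1'(a)+D_+f_3(e)\le1\quad\text{if }b=0.\tag{7}$$

Suppose that (6) fails. Choose positive $s_1,s_2,s_3$ strictly below the three slopes, with sum above one. Let $\epsilon_1$ be given by the Fourier Decay Theorem. Fix $h\in(0,a)$ so small that, with $(a_1,a_2,a_3)=(a-h,b,e)$,
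$$f_i(a_i+y)-f_i(a_i)\ge s_iy-\epsilon_1h/2\qquad(0\le y\le h).\tag{8}$$

The restriction of $\lambda_i$ to $E_i$ is the sum, over $a_i$-cells $D$ and with weights $\lambda_i(D)$, of the measures $\lambda_i|_{E_i\cap D}/\lambda_i(D)$. The weights sum to one. So for some cells $D_1,D_2,D_3$, these measures still give an integral of at least $R^{-o(1)}$. Their masses lie between $R^{-o(1)}$ and 1, and we normalize them to probability measures.

Let $x_i,x_i'$ be independent draws from these measures, and put $\tilde x_i=(x_i-x_i')/|D_i|\in[-1,1]$. Apply the Cauchy–Schwarz inequality three times, duplicating $x_3$, then $x_1$, then $x_2$. This gives
$$R^{-o(1)}\le\Big(\mathrm E\big|\mathrm E_{x_3}e^{-2\pi iRx_1x_2x_3}\big|\Big)^8\le\mathrm E\,e^{-2\pi i\xi\tilde x_1\tilde x_2\tilde x_3},$$
where $\xi=R|D_1||D_2||D_3|\in[R^h,8R^h]$.

By (8), for large $R$ the law of $\tilde x_i$ gives mass at most $\xi^{\epsilon_1}r^{s_i}$ to every interval of length $r\ge1/\xi$. The Fourier Decay Theorem bounds the right side by $R^{-h\epsilon_1}$, a contradiction.

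If (7) fails, both of its terms are positive, since neither exceeds one. Repeat the argument without localizing $x_2$, and stop after two applications of Cauchy–Schwarz. Conditionally on $x_2\in[1,2]$, the Fourier Decay Theorem with $k=2$ and $\xi=R|D_1||D_3|x_2$ gives the same contradiction.

*Step 3: filling the gaps.* Put
$$\Phi(x)=x-f_1(1)+f_1(1-x),\qquad\mathcal C=\{0\}\cup\{b\in[0,1):D_+f_2(b)>0\}.$$
Then $\Phi(0)=0$, and $\Phi'(x)=1-f_1'(1-x)\in[0,1]$ almost everywhere.

Fix $b\in\mathcal C$. By (6) and (7), $\Phi'(x)\ge f_3'(x-b)$ for almost every $x>b$; this is trivial where $f_1'(1-x)$ or $f_3'(x-b)$ vanishes. Integration and (5) yield
$$\Phi(x)-\Phi(b)\ge s(x-b)\qquad(b\le x\le1).\tag{9}$$
By continuity, (9) holds for all $b$ in the closure $\overline{\mathcal C}$. In particular, $\Phi'\ge s$ almost everywhere on $\overline{\mathcal C}$.

Next apply (6) with $b=x$ and $e=0$, noting that $D_+f_3(0)\ge s$. At almost every $x$ with $f_2'(x)>0$, we obtain $\Phi'(x)\ge\min\{1,s+f_2'(x)\}$. Combining the two bounds,
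$$\Phi'\ge s+(1-s)f_2'\quad\text{almost everywhere on }\overline{\mathcal C}.$$

On each component of $[0,1]\setminus\overline{\mathcal C}$, the function $f_2$ is constant. By (9), $\Phi$ increases there by at least $s$ times the length of the component. Adding all contributions,
$$1-f_1(1)=\Phi(1)\ge s+(1-s)f_2(1).$$
This contradicts (5). □

### A.5 Proof of Theorem 3.2

We need two lemmas. Part (b) of the first is a Fourier counterpart of the concentration inequality of Kesten (1969). It prevents the loss of a power of $m$ inside the integral in (4).

**Lemma A.1** *(a) If $\tau$ is a $\sigma$-Frostman probability measure, $0\le\sigma\le1$, then $\int_I|\widehat\tau|^2\le C|I|^{1-\sigma}$ for every interval $I$.*

*(b) Let $\lambda$ be as in Lemma 3.3, and let $r\ge4$. Every interval $I$ with $|I|\ge1$ can be covered by intervals $J$ of length at most $r^{-1/2}$ such that $\sum_J\sup_J|\widehat\lambda|^r\le C|I|^{1-s}$, with $C$ independent of $r$.*

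**Proof of Lemma A.1** (a) Majorize the indicator of $I$ by a multiple of a Gaussian of width $L=|I|$, and expand the square. The integral is at most
$$CL\iint e^{-\pi L^2(x-y)^2}d\tau(x)d\tau(y)\le CL\,Q_\tau(1/L).$$
If $\tau$ has compact support, the same bound holds for the derivative of $\widehat\tau$.

(b) Let $g=(1-|\widehat\lambda|^2)^{1/2}$. For independent $x,x'\sim\lambda$, $g(t)$ is $2^{-1/2}$ times the $L^2$ norm of $e^{2\pi it(x-x')}-1$. So $g$ is even and subadditive. Since $\lambda$ has positive variance, there are $c_0,t_0>0$ with $g(t)\ge c_0|t|$ for $|t|\le t_0$.

Let $t^*$ minimize $g$ on a closed interval $I'$ of length $t_0$. For $t\in I'$, we have $2g(t)\ge g(t-t^*)\ge c_0|t-t^*|$, and hence
$$|\widehat\lambda(t)|^r\le|\widehat\lambda(t^*)|^2\exp\{-(r-2)c_0^2(t-t^*)^2/8\}.$$
Cut $I'$ into consecutive pieces of length $r^{-1/2}$, the last possibly shorter. Their suprema sum to at most
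$$C|\widehat\lambda(t^*)|^2\le C\int_{I'}\big(|\widehat\lambda|^2+|\widehat\lambda'|^2\big).$$
Cover $I$ by consecutive intervals $I'$ and apply (a). □

**Lemma A.2** *Let $\lambda$ and $\theta$ be as in Theorem 3.2. For every $\gamma\in(0,1)$ there are $\epsilon>0$ and $R_0\ge1$ with the following property. Let $R\ge R_0$, and let $\omega'$ be a measure on $[R,2R]$ of total mass $M>0$, with $\omega'(I)\le|I|^\theta$ whenever $|I|\ge1$. For $u$ uniform on $[0,1]$,*
$$\Pr\Big(\int|\widehat\lambda(tu)|\,d\omega'(t)\ge R^{-\epsilon}M\Big)\le\min\{R^\gamma M^{-1/\theta},\,R^{-s/2}\}.$$

**Proof of Lemma A.2** Let $\epsilon_0$ be given by Lemma 3.3 with $\theta\gamma/2$ in place of $\gamma$. Set $\epsilon=\min\{s/8,\epsilon_0\gamma/4\}$.

By Lemma A.1(a), $\mathrm E[|\widehat\lambda(tu)|^2]\le CR^{-s}$ for $t\in[R,2R]$. The inequalities of Jensen and Markov bound the probability by $CR^{2\epsilon-s}$, which is at most $R^{-s/2}$ for large $R$.

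For the other bound, note that $M\le R^\theta$. So the values $u\le R^{\gamma/2-1}$ contribute at most $R^{\gamma/2}M^{-1/\theta}$. Cover the remaining values by $O(\log R)$ intervals $[b,2b]$ with $b\le1/2$ and $bR\ge R^{\gamma/2}/2$.

Fix such a $b$. Let $U$ be the set of $y\in[1,2]$ for which $u=by$ belongs to the event, and suppose that $|U|>0$. Let $\lambda_1$ be the law of $t/R$ under $\omega'/M$, and let $\lambda_2$ be uniform on $U$. Then
$$Q_{\lambda_1}\Big(\frac1{bR}\Big)\le\frac{b^{-\theta}}M,\qquad bR\,Q_{\lambda_2}\Big(\frac1{bR}\Big)\le\frac1{|U|}.$$
Since $R^{-\epsilon}\ge(bR)^{-\epsilon_0}$ for large $R$, Lemma 3.3 applies at frequency $bR$. It gives
$$|U|^\theta\le|U|^{1-s}\le R^{\theta\gamma/2}b^{-\theta}/M.$$
So this interval contributes $b|U|\le R^{\gamma/2}M^{-1/\theta}$. Summing over $b$ completes the proof. □

We now prove the theorem. Choose $\chi\in(1/2,1)$ and $\eta>0$ with $\chi(1-2\eta)>\theta\beta$. Put
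$$q=\beta m,\qquad r=\lceil\eta m\rceil,\qquad\gamma=(1-\chi)s/4,$$
and take $\epsilon,R_0$ from Lemma A.2. Let $m$ be so large that $q\ge1$, $r\ge4$ and $m-r-2/\epsilon\ge(1-2\eta)m$.

*Step 1: the largest coefficients.* Condition on the $r$ largest of the $u_k$, and let $\rho$ be the smallest of these. The other coefficients are $\rho u'_1,\dots,\rho u'_{m-r}$, with $u'_k$ iid uniform on $[0,1]$. Let $\omega_1$ be $\omega$ weighted by the $r$ factors in (4) that belong to the largest coefficients.

Let $|I|\ge\sqrt m/\rho$ and $v\ge\rho/\sqrt m$, so that $v|I|\ge1$. Applying Lemma A.1(b) to the interval $vI$,
$$\int_I|\widehat\lambda(tv)|^r\,d\omega(t)\le C(v|I|)^{1-s}(v\sqrt r)^{-\theta}\le C(|I|/\sqrt r)^\theta.$$
By Hölder's inequality, $\omega_1(I)$ obeys the same bound. After the change of variable $t\mapsto\rho t/\sqrt m$, the integral in (4) therefore equals
$$C\rho^{-\theta}\int\prod_{k=1}^{m-r}|\widehat\lambda(tu'_k)|\,d\omega_2(t),\tag{10}$$
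where $\omega_2$ does not depend on the $u'_k$, and $\omega_2(I)\le|I|^\theta$ whenever $|I|\ge1$.

*Step 2: one range of frequencies.* Fix $R\ge R_0$, and define
$$T_j=\int_{[R,2R]}\prod_{k\le j}|\widehat\lambda(tu'_k)|\,d\omega_2(t).$$
This sequence is nonincreasing, and $T_0\le R$. Put $M_R=R^{-\theta\gamma/\chi}\ge1/R$, and let $M\ge M_R$.

Call step $j$ *slow* if $T_{j-1}\ge M$ and $T_j\ge R^{-\epsilon}T_{j-1}$. By Lemma A.2, its conditional probability of being slow, given the earlier steps, is at most
$$(R^\gamma M^{-1/\theta})^\chi(R^{-s/2})^{1-\chi}\le(M_R/M)^{\chi/\theta}.$$
If $T_{m-r}\ge M$, the sequence falls by a factor of at most $R^2$, so all but at most $2/\epsilon$ steps are slow. A union bound over the set of slow steps gives
$$\Pr(T_{m-r}\ge M)\le2^m(M_R/M)^{\chi(1-2\eta)m/\theta}.$$
The exponent exceeds $q$ by a fixed multiple of $m$. Integrating this tail bound shows that $T_{m-r}$ has $L^q$ norm at most $CM_R$.

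*Step 3: summation.* The numbers $M_R$ are summable over $R=2^jR_0$. Negative frequencies are treated in the same way, and $\omega_2([-R_0,R_0])\le2R_0$. By Minkowski's inequality, the integral in (10) has conditional $L^q$ norm at most $C$.

Finally, $\Pr(\rho\le x)\le2^mx^{m-r}$ and $\theta q<(1-2\eta)m$. Hence $\mathrm E[\rho^{-\theta q}]\le C^m$, and (4) follows. □

### A.6 Proof of Lemma 3.4

*Step 1: splitting the law.* Since $d_H>1-c'$, there is a Borel function $\sigma(x)$ with finitely many values in $[0,1)$ such that $\mathrm E[\sigma(z)]>1-c'$, and $\sigma(x)<\liminf_\ell\phi_\ell(x)$ wherever $\sigma(x)>0$. At each such point,
$$\sup_{\ell\ge0}2^{\ell\sigma(x)}\nu(D_\ell(x))<\infty.$$
Reset $\sigma(x)$ to zero wherever this supremum or $|x|$ exceeds a large constant. If the constant is large enough, we still have
$$\bar\theta:=1-\mathrm E[\sigma(z)]<c'.$$

Call $\sigma(x)$ the *label* of $x$, and ignore labels of probability zero. The conditional law of $z$ given the label $\sigma$ is $\sigma$-Frostman. Let $s$ be the largest label, which is positive because $c'<1$. Let $\rho_0$ be its probability and $\lambda$ the corresponding conditional law. This law has compact support.

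For each column $j$, put
$$I_j=\{k:\sigma(G_{kj})=s\},\qquad m_j=\#I_j,\qquad\theta_j=1-\sigma(w_j)\in[1-s,1].$$
Choose $\eta>0$ with $(1+\eta)\bar\theta<(1-\eta)^2c'$. By Hoeffding's inequality, with probability tending to one we have, for all $j$ and $k$,
$$m_j\ge(1-\eta)\rho_0m,\qquad\sum_{j:\,k\in I_j}\theta_j\le(1+\eta)\rho_0\bar\theta n,\qquad\sum_j\theta_j\le(1+\eta)\bar\theta n.\tag{11}$$
From now on, condition on labels of $G$ and $w$ that satisfy (11). The entries remain independent, with uniformly bounded second moments. Let $\tau_j$ be the conditional law of $w_j$.

*Step 2: an $L^2$ bound.* We average a squared Fourier transform over the design, in the spirit of Kaufman (1968). Let $\varepsilon\in(0,1)$, and let $u$ be uniform on $[0,1]^m$. Constants below do not depend on $\varepsilon$. Let $N(G)$ be the squared $L^2$ norm of the Fourier transform of the law of $\varepsilon G^tu/\sqrt m+w$ given $G$. With $u'$ an independent copy of $u$,
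$$N(G)=\int_{\mathbb R^n}\prod_j|\widehat\tau_j(t_j)|^2\ \mathrm E_{u,u'}\exp\Big\{-2\pi i\frac\varepsilon{\sqrt m}\sum_{j,k}t_jG_{kj}(u_k-u'_k)\Big\}\,dt.$$

The integrand is nonnegative, so we may take the expectation over $G$ inside the integral. Bound the factors with $k\notin I_j$ by one. Since $|u_k-u'_k|$ has density at most 2 on $[0,1]$, we get
$$\mathrm E[N(G)]\le2^m\,\mathrm E\Big[\prod_jF_j(u)\Big],\qquad F_j(u)=\int\prod_{k\in I_j}\Big|\widehat\lambda\Big(\frac{\varepsilon tu_k}{\sqrt m}\Big)\Big|\,|\widehat\tau_j(t)|^2dt.$$

Consider the image of the measure $|\widehat\tau_j(t)|^2dt$ under $t\mapsto\varepsilon t\sqrt{m_j/m}$. By Lemma A.1(a) and (11), it gives each interval $I$ mass at most $C\varepsilon^{-\theta_j}|I|^{\theta_j}$. Theorem 3.2 therefore gives
$$\|F_j\|_{L^{q_j}}\le C\varepsilon^{-\theta_j},\qquad q_j=(1-\eta)m_j/\theta_j.$$
The constant is uniform in $j$, because $\theta_j$ takes finitely many values.

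Finner's (1992) inequality states the following. If nonnegative functions $F_j$ depend on subsets $I_j$ of a family of independent variables, and $\sum_{j:k\in I_j}1/q_j\le1$ for every $k$, then $\mathrm E[\prod_jF_j]\le\prod_j\|F_j\|_{L^{q_j}}$. By (11), these sums are at most $(1+\eta)\bar\theta n/((1-\eta)^2m)$, which is below one for large $n$. Hence
$$\mathrm E[N(G)]\le C^n\varepsilon^{-(1+\eta)\bar\theta n}.\tag{12}$$

*Step 3: information.* Take $2b/\varepsilon$ to be an integer. Write $a_k=-b+\varepsilon(J_k+u_k)$, where the integer vector $J$ is uniform on $(2b/\varepsilon)^m$ values and independent of $u$.

By (12) and Plancherel's theorem, $y$ almost surely has a conditional density given $(J,G)$, with squared $L^2$ norm $N(G)$. Write $h$ for differential entropy and $H$ for discrete entropy. Jensen's inequality gives
$$h(y\mid J,G)\ge-\log\mathrm E[N(G)].$$
Also $h(y\mid G)\le Cn$, because $\mathrm E[|y|^2]\le Cn$. Therefore
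$$H(J\mid y,G)=H(J)-h(y\mid G)+h(y\mid J,G)\ge\big(m-(1+\eta)\bar\theta n\big)\log\frac1\varepsilon-Cn.\tag{13}$$

Suppose that some estimator has $\mathrm E[|\widehat a-a|^2]\le m\varepsilon^2$. Rounding it produces an integer vector $\widehat J$ with $\mathrm E[|\widehat J-J|^2]\le Cm$, so
$$H(J\mid y,G)\le H(J-\widehat J)\le Cm.$$
The coefficient of $\log(1/\varepsilon)$ in (13) is at least a positive multiple of $n$. We thus reach a contradiction for a small fixed $\varepsilon$ and all large $n$. The same $\varepsilon$ works for all labels satisfying (11), which proves the lemma. □

### A.7 Proof of Theorem 3.3

If $c\le1$, choose $c'\in(1-d_H,c)$. If $c>1$, choose $c'\in(1,c)$. Let $m=\lfloor c'n\rfloor$ and consider
$$A=\begin{pmatrix}I&B\\0&I\end{pmatrix},\qquad\Sigma=\begin{pmatrix}I+BB^t&B\\B^t&I\end{pmatrix},$$
where $B$ is $(p-m)\times m$. There is $b_0>0$ such that $\|B\|_{\rm op}\le b_0$ implies $A\in\mathcal A_\kappa$.

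Give $\sqrt mB$ iid entries, uniform on $[-b,b]$ if $c\le1$ and $N(0,b^2)$ if $c>1$. For small $b$, we have $\|B\|_{\rm op}\le b_0$ with probability tending to one.

Given any estimator of $\Sigma$, let $\widehat B$ be the Frobenius projection of its upper right block onto the convex set $\{\|\cdot\|_{\rm op}\le b_0\}$. When $\|B\|_{\rm op}\le b_0$, the loss is at least
$$p^{-1}\sum_{i,k}(\widehat B_{ik}-B_{ik})^2.$$
This quantity has a bounded second moment, so the complementary event contributes $o(1)$ to its mean.

The last $m$ rows of $X$ form a matrix $G$ with iid entries of law $\nu$. Each other row has the form $y=G^ta/\sqrt m+w$, where $a$ is the corresponding row of $\sqrt mB$. Given $G$, the pairs $(a,y)$ are independent across rows. Consequently
$$\mathcal R_n\ge\frac{p-m}p\cdot\frac1m\,\mathrm E\big[|a-\mathrm E[a\mid y,G]|^2\big]-o(1).$$

If $c\le1$, Lemma 3.4 completes the proof. If $c>1$, then given $G$ the projection of $a$ onto the null space of $G^t$ is independent of $y$. The expectation is then at least $b^2(m-n)$. □

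### A.8 Proof of Theorem 3.5

Large algebraically independent sets were constructed by von Neumann (1928) and Mycielski (1964). We follow the shrinking construction of the latter, but move only a small amount of mass at each step.

List the nonzero integer polynomials as $P_1,P_2,\dots$, where $P_i$ has at most $i$ variables. Start from the uniform law $\tau_0$ on $[0,1)$. Every law $\tau_k$ below has a density that is constant on the cells of some level.

At the start of round $j$, choose a level $\ell_j$ above all levels used so far, at which every cell has mass at most $j^{-2}$. The round consists of one step for each $i\le j$ and each tuple $(J_1,\dots,J_r)$ of distinct cells of level $\ell_j$ in $[0,1)$, where $r$ is the number of variables of $P_i$.

Suppose that this step is the $k$th overall. Choose a level $L_k$ above all earlier ones, such that the density of $\tau_{k-1}$ is constant on its cells and bounded by $2^{L_k/k}$. In each cell of level $L_k$ inside $J_1\cup\dots\cup J_r$, pick an interior point, with all these points algebraically independent. Move the mass of each such cell uniformly onto a much smaller cell around the chosen point. By continuity, we can arrange that $P_i$ has no zero on any product of the closures of these small cells, with one factor from each of $J_1,\dots,J_r$. This defines $\tau_k$.

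The supports decrease. The steps after the $k$th preserve the masses of all cells of level at most $L_{k+1}$. So $\tau_k$ converges weakly to a law $\tau$. The largest cell mass tends to zero with the level, so $\tau$ has no atoms, and it agrees with $\tau_k$ on those cells.

Let $L_k\le\ell\le L_{k+1}$, with step $k$ in round $j$. That step alters a set of mass at most $1/j$. Outside this set, each cell of level $\ell$ has mass at most $2^{-\ell(1-1/k)}$. Under $\tau$, therefore,
$$\mathrm E[\phi_\ell]\ge(1-1/j)(1-1/k)\to1.$$
Hence $\tau$ has information dimension one.

Let $E$ be the set of irrational points in the support of $\tau$. It has full measure. Any distinct $x_1,\dots,x_r\in E$ lie in the interiors of distinct cells of level $\ell_j$ for all large $j$. The corresponding step ensures that a given polynomial does not vanish at $(x_1,\dots,x_r)$. So $E$ is algebraically independent.

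Finally, let $\nu$ be the standardization of $\tau$. An affine map changes the entropies of the cell partitions by a bounded amount, so $d_I=1$. Extend $E$ to a transcendence basis of $\mathbb R$. The mean and standard deviation of $\tau$ are algebraic over the field generated by finitely many basis elements. Removing those elements from $E$ removes a null set, and the standardized remaining points are algebraically independent. Theorem 2.1 now applies. □
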